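# Sharp Identifiability of Nonparametric Mixture Models from Their First $d$ Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many components of a conditionally independent mixture in $\mathbb R^n$ can be identified from its joint moments of order at most $d$. Zhang and Kileel proved that generic means and their weights are identifiable for $r=O(n^{\lfloor d/2\rfloor})$ components. We show that the threshold is $\rho_1=\max_{k\ge1} N_k/(nk+1)$, where $N_k$ counts the moments in which no exponent exceeds $k$. For all but finitely many pairs $n,d\ge4$, local identifiability holds if and only if $r\le\rho_1$, and the weights and means are unique if $r\le\rho_1-1$. For every pair $n,d\ge3$ we locate the threshold within $nd+2$. We also obtain thresholds for the higher moments of the components.

## 1 Introduction

Mixtures of product distributions describe populations made of groups within which the measured features are independent. This paper concerns the model

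$$\mathcal D=\sum_{j=1}^r w_j\bigotimes_{i=1}^n\mathcal D_{ij}, \tag{1}$$

where the weights are positive and the $\mathcal D_{ij}$ are distributions on $\mathbb R$ with $d$ finite moments. We ask which weights and component moments are determined by the joint moments of $\mathcal D$ up to order $d$.

### 1.1 Why Use All Moments?

The identifiability theorem of Zhang and Kileel [13, §2.3] uses the off-diagonal entries of the moment tensors, which involve only weights and means. There are at most $2^n$ distinct such entries. They therefore cannot identify more than $2^n/(n+1)$ components, however large $d$ is.

Entries with repeated indices supply more equations, but they also bring in the higher component moments as unknowns. A count of all equations against all unknowns gives the wrong answer, because the means can be determined while the highest component moments are not.

### 1.2 Existing Results

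Identifiability of (1) from the whole joint distribution was studied by Hall and Zhou [8] and by Allman, Matias and Rhodes [4]. For moments, Zhang and Kileel [13] obtained the sufficient bound

$$r\le\binom{\lfloor (n-1)/2\rfloor}{\lfloor d/2\rfloor},\qquad 3\le d<n.$$

Guo, Nie and Yang [7] gave decomposition algorithms for the off-diagonal entries at ranks of at most this order.

Alexandr, Kileel and Sturmfels [3] proved local identifiability from off-diagonal entries for $r$ of order $n^{d-2}$. For the full moment tensor of a single order, they bounded the dimension of the model by an integer program and conjectured that the bound is attained. Our count adapts theirs to all orders up to $d$.

The strongest earlier bounds we know follow from the work of Taveira Blomenhofer and Casarotti [12] on secant varieties in irreducible representations, combined with a theorem of Massarenti and Mella [10]. Applied to the off-diagonal entries of order $d$, these give uniqueness up to about $\binom nd/n-n$. Applied to the complete subtensor with all exponents at most $d/n$, they give about $d^{n-1}/n^n$ for fixed $n$. Both applications discard moments, and neither gives an exact threshold.

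### 1.3 Our Contributions

For each $k$ we define an explicit threshold $\rho_k$ for the weights and the component moments of order at most $k$.

Theorem 2.3 shows that $\rho_k$ is correct within $nd+2$ for all $n,d\ge3$. For fixed $d$ we have $\rho_1\sim n^{d-1}/d!$. For fixed $n$, the threshold has order $d^{n-1}$, and it asymptotically exceeds the subtensor bound by a factor of at least $n^{n-1}/n!$.

Theorem 2.4, the main result, removes the error term. For weights and means it covers all but finitely many pairs $n,d\ge4$. Once $d$ exceeds an absolute constant, it covers every $n\ge4$ and every $k$.

The proofs start from the stationarity argument of Ådlandsvik [1], Nenashev [11], and Taveira Blomenhofer and Casarotti [12]. To remove its error, we move small groups of components onto lines and obtain Jacobian columns that can be varied one at a time. The degeneration is in the spirit of the differential Horace method [2]. The use of independent rank-one variations is familiar from the theory of matrix spaces [9].

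### 1.4 Notation

Let $\Omega=\{\alpha\in\mathbb Z_{\ge0}^n:|\alpha|\le d\}$. The *level* of $\alpha$ is $\max_i\alpha_i$. For $0\le k\le d$ put

$$N_k=\#\{\alpha\in\Omega:\max_i\alpha_i\le k\},\qquad R_k=nk+1.$$

Set $N_{-1}=R_{-1}=0$, $\Delta_k=N_k-N_{k-1}$ and $R=R_d$. "Generic" means Zariski-generic.

## 2 Method of Moments and Identifiability

In this section we reduce identifiability to rank conditions and state the results. The rank computations are in the appendices.

### 2.1 Setup

Introduce variables $x_{ia}$ for $i\in[n]$ and $a\in[d]$. Put $x_{i0}=1$ and $x_\alpha=\prod_i x_{i\alpha_i}$. Represent component $j$ by the point $t_j\in\mathbb R^{nd}$ whose $(i,a)$ coordinate is the $a$th moment of $\mathcal D_{ij}$. Conditional independence gives

$$\mathbb E_{X\sim\mathcal D}[X^\alpha]=\sum_{j=1}^r w_j\,x_\alpha(t_j),\qquad\alpha\in\Omega. \tag{2}$$

This is the coupled system of [13], written entrywise.

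**Definition 2.1.** Order $k$ is *identifiable* if the following holds for mixtures with generic parameters $(w_j,t_j)_j$. Every $r$-component mixture (1) with the same moments (2) has the same weights and component moments of order at most $k$, up to relabeling. Order $k$ is *locally identifiable* if this holds among mixtures with nearby parameters.

Thus order $1$ refers to the weights and means.

### 2.2 Systems of Equations

Up to scaling columns by the weights, the Jacobian $J_r$ of (2) has rows indexed by $\Omega$ and columns

$$\big(x_\alpha(t_j)\big)_\alpha\quad\text{(level }0),\qquad \big(\partial_{ia}x_\alpha(t_j)\big)_\alpha\quad\text{(level }a).$$

The points $t_j$ are generic unless stated otherwise. A column of level $a$ vanishes on rows of smaller level, so $J_r$ is block triangular.

Let $J_r(l,k]$ be the submatrix whose rows and columns have levels in $(l,k]$. It has $N_k-N_l$ rows and $r(R_k-R_l)$ columns.

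Call level $k$ *fixed* if every vector in $\ker J_r$ vanishes on all columns of level at most $k$. Call it *rigid* if $J_r(-1,k]$ has independent columns. Level $-1$ is both. By triangularity, rigid levels are fixed, and

$$l\text{ fixed (rigid) and }\ker J_r(l,k]=0\ \Longrightarrow\ k\text{ fixed (rigid)}. \tag{3}$$

**Lemma 2.2.** *Let $n,d\ge3$ and $k\ge1$.*

*(a) Order $k$ is locally identifiable if and only if level $k$ is fixed.*

*(b) If level $k$ is rigid for $r+1$ components, then order $k$ is identifiable for $r$ components.*

*Proof.* (a) The Hankel matrix of a moment sequence is positive semidefinite. Conversely, a truncated sequence with positive definite Hankel matrix comes from a distribution [6]. Hence generic realizable parameters are interior points of the realizable set. By the constant rank theorem, the fibers of (2) near such a point are manifolds whose tangent spaces are the kernels of the Jacobian. The equation for $\alpha=0$ keeps the weights summing to one. This proves (a).

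(b) We use [10, Theorem 1.5]. Let $Y\subset\mathbb P^P$ be irreducible and nondegenerate, with generically finite Gauss map. Suppose its $(r+1)$st secant variety has dimension $(r+1)(\dim Y+1)-1$. Then a general point of the $r$th secant variety lies on only one $(r-1)$-plane spanned by $r$ points of $Y$.

Take $Y$ to be parametrized by the monomials $x_\alpha$ of level at most $k$. Rigidity gives the dimension hypothesis. It also forces $k<d$, since the columns of level $d$ do not depend on $j$.

The affine tangent space of $Y$ projects isomorphically onto the coordinates $1,x_{ia}$, on which all second derivatives vanish. So a vector $v$ killed by the differential of the Gauss map satisfies $\partial_v\partial_{i'1}x_\alpha=0$ for all $i'$ and all these $\alpha$. Taking $x_\alpha=x_{ia}x_{i'1}$ with $i'\ne i$ gives $v_{ia}=0$. Thus the theorem applies.

Tuples of linearly dependent points form a proper closed subset of the $rR_k$-dimensional parameter space. They therefore do not represent a general point of the image, which also has dimension $rR_k$. Finally, $r\le\operatorname{codim}Y$, so by the trisecant lemma [5] the span of $r$ general points meets $Y$ only in those points. The points are unique, and linear independence determines the weights. ∎

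### 2.3 Identifiability

For $1\le k\le d$ define

$$\rho_k=\max_{k\le b\le d}\ \min_{-1\le a<k}\frac{N_b-N_a}{R_b-R_a}. \tag{4}$$

Since $N_b\ge R_b$, the threshold for weights and means simplifies to

$$\rho_1=\max_{1\le b\le d}\frac{N_b}{nb+1}.$$

Write $f(k)=N_k-rR_k$ for $-1\le k\le d$. By (4), we have $r\le\rho_k$ exactly when the largest maximizer of $f$ is at least $k$.

**Theorem 2.3.** *Let $n,d\ge3$ and $1\le k\le d$. Order $k$ is identifiable if $r<\rho_k-nd-2$. It is not locally identifiable if $r>\rho_k+nd+2$.*

The proof is in Appendix A. It also shows that

$$r<\rho_k-R\ \Longrightarrow\ \text{some level }l\ge k\text{ is rigid}. \tag{5}$$

**Theorem 2.4.** *There is an absolute constant $c$ with the following property. Let $n,d\ge4$ and $1\le k\le d$. Suppose that $d\ge c$, or that $n\ge c$ and $k=1$. Then:*

1. *Order $k$ is locally identifiable if and only if $r\le\rho_k$.*
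2. *Order $k$ is identifiable if $r\le\rho_k-1$.*

The theorem rests on the following rank computation.

**Proposition 2.5.** *Let $n,d\ge4$, and assume one of these conditions:*

- *(I) $r\ge2n^{14}d^2$;*
- *(II) $n\ge d$ and $r\ge2d^3R^{d-2}$;*
- *(III) some level $l\ge\lfloor d/2\rfloor$ is rigid.*

*Then the largest fixed level and the largest rigid level both equal the largest maximizer of $f$. Moreover,*

$$\operatorname{rank}J_r=\min_{-1\le k\le d}\,(rR_k+N_d-N_k).$$

The full proof occupies Appendix B. We outline it here.

*Proof sketch.* A dependence among rows of $J_r$ is a polynomial that is singular at all $r$ points. Stationarity shows that a sufficiently large space of row dependences forces independent columns up to some level.

We move groups of points onto lines, so that each group loses one or two conditions. In the limit, each lost condition is replaced by a second derivative in a freely chosen direction. We show that these derivatives are independent of all the other conditions. Deleting them therefore turns one row dependence into many, and stationarity applies. Log-concavity of $(\Delta_k)$ then carries column independence through the remaining levels. ∎

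*Proof of Theorem 2.4.* Put $e=\lceil d/2\rceil$. Taking $b=d$ in (4) and counting the $\alpha$ with $\alpha_1\ge\lfloor d/2\rfloor$ gives

$$\rho_{\lfloor d/2\rfloor}\ge\binom{n+e}{n}\Big/R.$$

For $d$ at least some absolute constant $c_1$, this exceeds $2n^{14}d^2+R$ for all $n\ge4$. Indeed, for $n\le18$ we compare $e^4/24$ with $O(d^3)$. For $n,e\ge19$ we compare $\binom{n+e}{19}$ with $O((n+e)^{18})$. By (5), every $r$ then satisfies (I) or (III).

For each of the finitely many $d$ with $4\le d<c_1$, we have

$$\rho_1\ge\binom nd\Big/(n+1)>2d^3R^{d-2}+R$$

once $n$ is large. Every $r$ then satisfies (II) or $r<\rho_1-R$.

In both situations, $r\le\rho_k$ implies that some level $l\ge k$ is rigid, while $r>\rho_k$ implies that level $k$ is not fixed. Apply Lemma 2.2, using $r+1$ in place of $r$ for the second assertion. ∎

**Example 2.6.** For $n=50$ and $d=4$, the bound of [13] is $276$. Here $N_1=251176$, and Theorem 2.3 identifies the weights and means for $r\le4723$.

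For $n=4$ and $d=60$, the theorem of [13] does not apply. Parameter counts limit the off-diagonal entries to $3$ components and the complete $16^4$ subtensor to $1074$. Since $N_{33}=525756$, Theorem 2.3 gives identifiability for $r\le3711$.

The second step of [13], recovering general means by a linear solve, extends to the new range.

**Corollary 2.7.** *Assume the hypotheses of either uniqueness statement above, and let $g$ be integrable for $\mathcal D_{i1},\dots,\mathcal D_{ir}$. Then the numbers $\mathbb E_{\mathcal D_{ij}}[g]$ are determined by (2) and the expectations $\mathbb E_{\mathcal D}[g(X_i)X^\beta]$ with $\beta_i=0$ and $|\beta|\le d-1$.*

*Proof.* The proofs identify the parameters up to a rigid level $l\ge1$. For $\beta$ of level at most $l$, the equations

$$\mathbb E_{\mathcal D}[g(X_i)X^\beta]=\sum_j w_j\,x_\beta(t_j)\,\mathbb E_{\mathcal D_{ij}}[g]$$

have known coefficients. They have rank $r$, because the columns $\partial_{i1}$ of $J_r(-1,l]$ are independent. ∎

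## 3 Discussion

The first $d$ joint moments determine the component moments up to the last level at which the surplus $N_k-r(nk+1)$ is largest. We proved this exactly in the range of Proposition 2.5, and up to a change of $nd+2$ in $r$ for all $n,d\ge3$.

Our theorems assume generic weights and component moments, whereas [13] needs only positive weights and generic means. For small $n$ and $d$, the bound of [13] can also exceed that of Theorem 2.3. The constant $c$ is large and has not been optimized.

Several questions remain. We do not decide uniqueness at the single value $r=\lfloor\rho_k\rfloor$, and we do not obtain the exact threshold for $n=3$ or $d=3$. The conjecture for a single moment tensor [3, Conjecture 27] is not settled here, since our argument uses the lower orders. Efficient recovery near $\rho_1$ is a further problem.

## References

1. B. Ådlandsvik, Varieties with an extremal number of degenerate higher secant varieties, *J. Reine Angew. Math.* 392 (1988).
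2. J. Alexander and A. Hirschowitz, Polynomial interpolation in several variables, *J. Algebraic Geom.* 4 (1995).
3. Y. Alexandr, J. Kileel and B. Sturmfels, Moment varieties for mixtures of products, *ISSAC* 2023; arXiv:2301.09068.
4. E. Allman, C. Matias and J. Rhodes, Identifiability of parameters in latent structure models with many observed variables, *Ann. Statist.* 37 (2009).
5. L. Chiantini and C. Ciliberto, Weakly defective varieties, *Trans. Amer. Math. Soc.* 354 (2002).
6. R. Curto and L. Fialkow, Recursiveness, positivity, and truncated moment problems, *Houston J. Math.* 17 (1991).
7. B. Guo, J. Nie and Z. Yang, Diagonal Gaussian mixture models and higher order tensor decompositions, arXiv:2401.01337.
8. P. Hall and X.-H. Zhou, Nonparametric estimation of component distributions in a multivariate mixture, *Ann. Statist.* 31 (2003).
9. L. Lovász, Singular spaces of matrices and their application in combinatorics, *Bol. Soc. Brasil. Mat.* 20 (1989).
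10. A. Massarenti and M. Mella, Bronowski's conjecture and the identifiability of projective varieties, *Duke Math. J.* 173 (2024); arXiv:2210.13524.
11. G. Nenashev, A note on Fröberg's conjecture for forms of equal degrees, *C. R. Math.* 355 (2017).
12. A. Taveira Blomenhofer and A. Casarotti, Nondefectivity of invariant secant varieties, arXiv:2312.12335.
13. Y. Zhang and J. Kileel, Moment estimation for nonparametric mixture models through implicit tensor decomposition, arXiv:2210.14386.

## A Proofs for the General Bounds

Generic ranks agree over $\mathbb R$ and $\mathbb C$, so we work over $\mathbb C$.

### A.1 Stationarity and Symmetry

Let $L_k$ be the span of the $x_\alpha$ of level at most $k$, with $L_{-1}=0$, and put $L(l,k]=L_k/L_l$. The *jet* at $t$ on $L(l,k]$ is the list of functionals $F\mapsto\partial_{ia}F(t)$ with $\max(l,0)<a\le k$, together with $F\mapsto F(t)$ when $l=-1$. The columns of $J_r(l,k]$ are the jets at $r$ points.

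We need more general lists of functionals.

- A *type* is a list of functionals depending polynomially on parameters in an affine space.
- A *system* is a finite collection of *members*, each obtained from a type by choosing parameters. All parameters are independent and generic.
- A *solution* is a vector annihilated by the system.
- The *support* is the span of the solutions as the generic parameters vary. It is the same over every dense open set on which the system has maximal rank.
- A *round* consists of one new member of each type in use.

The next lemma is a version of [12, Lemma 3.2] for several types, with no irreducible representation assumed.

**Lemma A.1.** *Suppose a round has at most $M$ functionals. Let $U$ be the support of the system obtained by adding $M$ rounds to $\Sigma$. After restriction to $U$, the spans of the members of $\Sigma$ form a direct sum.*

*Proof.* Work in $U^*$. Let $\Sigma_p$ be $\Sigma$ with $p$ added rounds. Let $B$ be the span of a further round, and put $A_p=B\cap\operatorname{span}\Sigma_p$.

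Suppose $A_0\ne0$. The dimensions of $A_0\subseteq\dots\subseteq A_M$ lie in $[1,M]$, so $A_p=A_{p+1}$ for some $p<M$.

Replace one member of $\Sigma_p$ by a fresh member of the same type. The union of the old and new systems lies in a copy of $\Sigma_{p+1}$. Hence the old system, the new system and their union meet $B$ in spaces of equal dimension, which must coincide. Replacing the members one at a time shows that $A_p$ lies in the span of every generic copy of $\Sigma_p$.

It follows that $A_p$ annihilates the solutions of every generic copy of $\Sigma_M$. These span $U$, so $A_p=0$, a contradiction.

Thus a fresh member of any type meets the span of $\Sigma$, and of each subsystem, only in zero. Apply this to each member of $\Sigma$ and the subsystem formed by the others. ∎

Let $\Gamma$ be the group generated by permutations of $[n]$ and invertible substitutions $x_{ia}\mapsto\sum_{0\le b\le a}c_{iab}x_{ib}$ for $a\ge1$. It acts affinely on points and preserves every $L_k$. It also carries the span of a jet to the span of a jet.

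Call a system *symmetric* if $\Gamma$ carries its span to the span of the same system at other generic parameters. A system of jets is symmetric.

The support $U\subseteq L(l,k]$ of a symmetric system is $\Gamma$-invariant. Scaling the variables shows that its preimage in $L_k$ is spanned by monomials $x_\alpha$, $\alpha\in S$. Permutations and the substitutions $x_{ia}\mapsto x_{ia}+x_{i,a-1}$ show that $S$ is closed under permuting and decreasing entries.

For any nonzero invariant subspace $U$, its *height* $b>l$ is the largest level in $S$. Since $S$ contains the constant and all variables of level at most $b$, a jet has rank $R_b-R_l$ on $U$. Lemma A.1 with $M=R_k$ now gives the following.

**Lemma A.2.** *If $r+R_k$ jets on $L(l,k]$ have nonzero support of height $b$, then $J_r(l,b]$ has independent columns.*

### A.2 Proof of Theorem 2.3

Let $l$ be the largest rigid level for $r$ components. By (3) and Lemma A.2, the matrix $J_{r+R}(l,d]$ has independent rows. Triangularity gives

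$$N_b-N_l\le(r+R)(R_b-R_l)\qquad\text{for all }b>l.$$

If $l<k$, taking $a=l$ in (4) gives $\rho_k\le r+R$. This proves (5). Applying (5) to $r+1$ and using Lemma 2.2(b) proves the first assertion.

Now suppose level $k$ is fixed. The unit vector at the column $\partial_{1k}$ of the last point then lies in the row space of $J_r$. So some $F\in L_d$ is annihilated by the first $r-1$ jets and has $\partial_{1k}F(t_r)=1$. The support of $r-1$ jets therefore has height $b\ge k$.

For every $a<k$, the support of $r-1$ jets on $L(a,b]$ also has height $b$. Lemma A.2 gives

$$N_b-N_a\ge(r-1-R)(R_b-R_a),$$

an inequality that is trivial when $r\le R+1$. Hence $r\le\rho_k+R+1$, and Lemma 2.2(a) finishes the proof. ∎

## B Proofs for the Exact Threshold

### B.1 Log-Concavity of the Level Sizes

**Lemma B.1.** *The positive sequence $\Delta_1,\dots,\Delta_d$ is log-concave. In particular, $\Delta_b\ge\min(\Delta_a,\Delta_k)$ for $1\le a\le b\le k\le d$.*

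*Proof.* For $p\in\mathbb Z_{\ge0}^{n-1}$, let $T(p,e)$ count the integer vectors $\beta$ with $0\le\beta\le p$ and $|\beta|\le e$. Suppose $p\le p'$ and $e\ge e'$. We claim that neither of these moves decreases $T(p,e)T(p',e')$:

1. Replace $(p_i,p_i')$ by $(p_i+1,p_i'-1)$, when $p_i'-p_i\ge2$.
2. Replace $(e,e')$ by $(e-1,e'+1)$, when $e-e'\ge2$.

Count the pairs $(\beta,\beta')$ with a given sum $\sigma$. We may assume that such a pair exists before the move. Each $\beta_i$ ranges over the interval

$$[\max(0,\sigma_i-p_i'),\ \min(\sigma_i,p_i)],$$

whose midpoint is at most $\sigma_i/2$. Also $|\beta|$ must lie in $[\,|\sigma|-e',e\,]$, whose midpoint is at least $|\sigma|/2$. Recall that convolutions of indicators of integer intervals are symmetric and unimodal.

For the first move, the number of completions of a prescribed $\beta_i$ is symmetric and unimodal about a point that is at least $\sigma_i/2$. The move can lose only the value $z=\sigma_i-p_i'$. When it does, it gains $z'=p_i+1$. Since $z<z'$ and $z+z'\le\sigma_i$, the gained value has at least as many completions.

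For the second move, the number of vectors in the product of the intervals with a prescribed sum is symmetric and unimodal about a point that is at most $|\sigma|/2$. The move trades the sum $e$ for the smaller sum $|\sigma|-e'-1$. Their average exceeds $|\sigma|/2$, so again the count does not decrease. This proves the claim.

Let $\eta_i=(1^{i-1},0^{n-i})$. Sorting $\alpha$ by the first position at which its maximum occurs gives

$$\Delta_k=\sum_{i=1}^nT(k\mathbf 1-\eta_i,\ d-k).$$

In the $(i,i')$ term of $\Delta_{k-1}\Delta_{k+1}$, the coordinate gaps are $1$, $2$ or $3$. Apply the first move once wherever the gap is at least $2$, and then apply the second move. The bounds become $k\mathbf 1-\max(\eta_i,\eta_{i'})$ and $k\mathbf 1-\min(\eta_i,\eta_{i'})$. As the $\eta_i$ are nested, the result is the $(i,i')$ term of $\Delta_k^2$. ∎

### B.2 Switches

Assume (I) or (II) until Section B.5. We fix the following data.

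- Under (I), let $D=4$ and let $\mathcal I$ consist of all $4$-subsets of $[n]$.
- Under (II), let $D=d$ and $\mathcal I=\{[n]\}$.

In either case, each $x_\alpha$ has degree at most $D$ in the variables $x_{ia}$ with $i\in I$, for every $I\in\mathcal I$. Put

$$q=\lceil D/2\rceil+1\le D-1,\qquad h=2q-D-1\in\{1,2\}.$$

Let $u=1+3\binom n4+2n\le n^4$ under (I), and $u=1+q\le d$ under (II). Set $M=u(R+1)$ and $s=M^2+1$. Since $R\ge17$, either hypothesis implies

$$r\ge su+R^{D-2}. \tag{6}$$

Call an invariant subspace of height $b$ *rich* if $nb\ge D+3$ and its index set $S$ contains $(b,1^{D-1},0,\dots,0)$.

**Lemma B.2.** *If a symmetric system includes jets at $m\ge R^{D-2}$ independent generic points, then its support is zero or rich.*

*Proof.* Suppose the support has height $b$. A nonzero constant is not a solution, so $b\ge1$. For generic parameters, some solution $F$ has $\partial_{1b}F\ne0$, and this derivative vanishes at the $m$ points. Generic points impose independent conditions on a fixed space of polynomials until it is exhausted. So more than $m$ elements of $S$ have $\alpha_1=b$.

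There are at most $R^{D-2}$ monomials of degree at most $D-2$ in $nd$ variables. Hence one of these elements has at least $D-1$ further nonzero entries. Permuting and decreasing entries gives the required element of $S$. Finally, $2^{nb}\ge|S|>17^{D-2}\ge2^{D+3}$. ∎

A *switch* in a type is a functional $\sigma(\xi)$ that is linear in a parameter $\xi\in\mathbb C^{nd}$ on which no other functional depends. To *double* it is to append $\sigma(\xi')$ with a new parameter $\xi'$.

Each type below has a *size*, the number of points it replaces. A jet has size one.

**Lines.** For $I\in\mathcal I$, choose a point $t$ and a direction $v$ supported on the coordinates $(i,a)$ with $i\in I$. Put $p_\nu=t+\nu v$ for $1\le\nu\le q$. A *bare line* consists of the jets at these points. On $L_k$, a *switched line* has in addition the switches

$$F\mapsto\partial_{\xi_\nu}\partial_vF(p_\nu),\qquad1\le\nu\le h.$$

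Both have size $q$.

**Pairs.** These are used under (I), on $L(k-1,k]$ with $k\ge2$. For $i\in[n]$, choose $t$ and a direction $v$ supported on the coordinates $(i,a)$. A *pair* has size two and consists of

$$\partial_{i'k}F(t)\ \ (i'\in[n]),\qquad\partial_{i'k}F(t+v)\ \ (i'\ne i),\qquad\partial_\xi\partial_{ik}F(t).$$

The last functional is its switch.

We use two systems:

- **(L)** on $L_k$: $s$ switched lines for each $I$;
- **(P)** on $L(k-1,k]$: $s$ bare lines for each $I$, and $s$ pairs for each $i$.

Complete each with generic jets to total size $r$. By (6), there are at least $s+R^{D-2}$ such jets.

Both systems are symmetric. They remain so after deleting all switches, or after doubling the corresponding switch in every member that has switches. In all these variants a round has at most $M$ functionals, and adding rounds preserves symmetry.

**Lemma B.3.** *Consider (L) or (P) on its space $L(l,k]$. On a rich subspace of height $b$, a member of size $e$ has rank $e(R_b-R_l)$. Doubling any one of its switches raises this rank by one.*

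*Proof.* The claim for jets was shown in A.1. Write $y_i=x_{i1}$.

For a switched line, the $2q$ functionals $F(p_\nu)$ and $\partial_vF(p_\nu)$ factor through univariate polynomials of degree at most $D$. They have rank at most $D+1=2q-h$. Thus the member has rank at most $qR_b$. It suffices to find parameters at which the doubled member has rank at least $qR_b+1$.

Relabel so that $[D]\subseteq I$. Take the line on which $y_1=\dots=y_D=z$ and all other variables vanish. Call $y_1,\dots,y_D$ *moving*, and call the other variables of level at most $b$ *still*. By richness there are at least three still variables. Take the $h+1$ switch directions to be distinct still coordinate directions.

The subspace contains all squarefree monomials in the moving variables. So the functionals $F(p_\nu)$ and $\partial_vF(p_\nu)$ have rank $D+1$. It also contains the following polynomials, which vanish on the line:

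- $x_{ia}G$, where $x_{ia}$ is still and $G$ is multilinear in $D-1$ moving variables other than $y_i$;
- $(y_i-y_1)G$, where $2\le i\le D$ and $G$ is multilinear in the other $D-2$ moving variables.

Consider the partial derivatives along the line in the $nb-1$ variables other than $y_1$. These polynomials let us prescribe them independently. The derivative in a still variable can be any polynomial in $z$ of degree at most $D-1$. The derivative in a moving variable can be any polynomial of degree at most $D-2$.

Since $q\le D-1$, Hermite interpolation lets us prescribe the $q$ values of each, and one further $z$-derivative for each still variable. The total rank is therefore at least

$$(D+1)+q(nb-1)+(h+1)=qR_b+1.$$

For (P), a rich subspace contains $x_{ik}G$ for every multilinear $G$ of degree at most three in the $y_{i'}$ with $i'\ne i$. Since $k\ge2$, only the listed functionals built from $\partial_{ik}$ act on this polynomial. We may therefore treat each $i$ separately.

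On a bare line, these $G$ restrict to all quadratics in the line parameter, so the three evaluations are independent. For a pair with index $i'\ne i$, the polynomials $1$ and $y_{i'}$ separate the two evaluations. For a pair with index $i$, the functionals $G(t)$, $\partial_\xi G(t)$ and $\partial_{\xi'}G(t)$ are independent on affine $G$. Hence all the listed functionals are independent. ∎

The next lemma is the step that removes the error in stationarity.

**Lemma B.4.** *Let $\Sigma$ be (L) or (P) on $L(l,k]$, and suppose its support is nonzero of height $k$. Let $\Sigma^-$ be obtained by deleting its $H$ switches. Then*

$$\operatorname{rank}\Sigma=\operatorname{rank}\Sigma^-+H.$$

*Moreover, for some $b$ with $\max(l,0)<b\le k$, the rank of $\Sigma^-$ on $L(l,b]$ is at least $r(R_b-R_l)-H$.*

*Proof.* The support $U$ of $\Sigma$ is rich, and hence so is $L(l,k]$. Lemma B.3 gives $\operatorname{rank}\Sigma\le r(R_k-R_l)$.

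Suppose a switch $\sigma(\xi)$ lies in the span of the other functionals. They do not depend on the generic vector $\xi$, so their span contains $\sigma(\xi')$ for every $\xi'$. Permuting members and coordinates shows that the same holds for the corresponding switch of every member that has switches.

Double all these switches, of which there are at least $s$. The resulting system $\Sigma^+$ has the same span and support as $\Sigma$. Remove $M$ rounds from $\Sigma^+$. By Lemma A.1, the remaining members form a direct sum on $U$. Lemma B.3 then gives

$$\operatorname{rank}\Sigma\ge r(R_k-R_l)+s-M^2>r(R_k-R_l),$$

a contradiction. Thus every switch lies outside the span of all the other functionals. This proves the first assertion.

The solution space of $\Sigma^-$ consequently has dimension at least $H\ge s>M^2$. After adding $M$ rounds without switches, it is still nonzero. The support of this enlarged system is rich, say of height $b$. On that support the members of $\Sigma^-$ form a direct sum by Lemma A.1. Their ranks add up to at least $r(R_b-R_l)-H$ by Lemma B.3. ∎

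### B.3 The Diagonal Blocks

Let $\mathcal C$ be the configuration of $r$ points underlying (L).

**Lemma B.5.** *For $2\le k\le d$, the block $J_r(k-1,k]$ has rank $\min(\Delta_k,nr)$ at $\mathcal C$, and hence also at generic points.*

*Proof.* Under (II), a nonzero support for the jets at $\mathcal C$ would be rich. This would give $k+d-1\le d$, which is impossible. So the rows are independent.

Under (I), group $2ns$ of the free points into couples $t,\ t+v+\varepsilon\xi$, with $v$ as in the definition of a pair of index $i$. The polynomial $\partial_{ik}F$ involves none of the variables $x_{ia}$. Therefore

$$\frac{\partial_{ik}F(t+v+\varepsilon\xi)-\partial_{ik}F(t)}{\varepsilon}\ \longrightarrow\ \partial_\xi\partial_{ik}F(t)\qquad(\varepsilon\to0).$$

By semicontinuity, the rank at $\mathcal C$ is at least the rank of (P).

If (P) has no nonzero solution, its rank is $\Delta_k$. Otherwise Lemma B.4 applies, necessarily with $b=k$, and its rank is at least $nr$. ∎

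### B.4 Existence of a Rigid Level

**Lemma B.6.** *If $J_r$ has dependent rows, then some level $k\ge1$ is rigid.*

*Proof.* We first show that on every $L_k$, the rank of $r$ generic jets is at least the rank of (L).

On each line of $\mathcal C$, move $p_\nu$ to $p_\nu+\varepsilon\xi_\nu$ for $\nu\le h$. Let $F_\varepsilon$ be annihilated by the jets of the moved configuration, and suppose $F_\varepsilon\to F$ along a sequence $\varepsilon\to0$.

On a given line, $F_\varepsilon$ has double zeros at $q-h$ points and values $O(\varepsilon^2)$ at the other $h$. These are $2q-h=D+1$ Hermite conditions, so the restriction of $F_\varepsilon$ to the line has coefficients $O(\varepsilon^2)$. For $\nu\le h$, Taylor expansion gives

$$0=\partial_vF_\varepsilon(p_\nu+\varepsilon\xi_\nu)=\varepsilon\,\partial_{\xi_\nu}\partial_vF_\varepsilon(p_\nu)+O(\varepsilon^2).$$

Thus $F$ solves (L). The solution spaces for $\varepsilon\ne0$ have at least the generic dimension. Taking a limit in the Grassmannian proves the rank comparison.

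In particular, (L) has nonzero support in $L_d$, say of height $k$. Regard it as a system $\Sigma$ on $L_k$, and take $b$ from Lemma B.4. Note that $\Sigma^-$ consists exactly of the jets at $\mathcal C$. Since $H<r-1$,

$$N_b\ge rR_b-H>1+nrb.$$

So $\Delta_a>nr$ for some $1\le a\le b$.

Suppose $b<k$. A solution involving level $k$ gives a row dependence in $J_r(k-1,k]$ at $\mathcal C$. Lemma B.5 then yields $\Delta_k>nr$. By Lemmas B.1 and B.5, each diagonal block of level $b+1,\dots,k$ has rank $nr$ at $\mathcal C$.

Whether or not $b<k$, block triangularity now gives

$$\operatorname{rank}\Sigma^-\ge rR_b-H+nr(k-b)=rR_k-H.$$

By Lemma B.4, $\operatorname{rank}\Sigma\ge rR_k$. The rank comparison shows that level $k$ is rigid. ∎

### B.5 Proof of Proposition 2.5

Let $l$ be either the largest fixed level or the largest rigid level. By (3),

$$J_r(l,b]\text{ has dependent columns for every }b>l. \tag{7}$$

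Since $l$ is fixed,

$$\operatorname{rank}J_r=rR_l+\operatorname{rank}J_r(l,d]. \tag{8}$$

We claim that $J_r(l,d]$ has independent rows. Suppose not. Then some diagonal block of level $b>l$ has dependent rows.

Assume first (III), so that every level $a>l$ exceeds $d/2$. A monomial of level $a$ then contains exactly one variable of level $a$. The diagonal block is a direct sum of $n$ matrices, each evaluating $\binom{n-1+d-a}{n-1}$ distinct monomials at $r$ generic points. These matrices have maximal rank, and their numbers of rows decrease with $a$. A row dependence at level $b$ therefore forces independent columns at level $l+1$, contradicting (7).

Now assume (I) or (II). There are three cases.

1. *$l=-1$.* Lemma B.6 contradicts (7).

2. *$l\ge0$ and $f(l)\le1-r$.* This includes $l=0$. By (8) and $\operatorname{rank}J_r\le N_d$, the left kernel of $J_r(l,d]$ has dimension at least $-f(l)\ge r-1>R^2$. It remains nonzero after adding $R$ jets. Lemma A.2 contradicts (7).

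3. *$l\ge1$ and $f(l)>1-r$.* Since $f(0)=1-r$, we have $\Delta_a>nr$ for some $1\le a\le l$. Lemma B.5 gives $\Delta_b>nr$, so $\Delta_{l+1}>nr$ by Lemma B.1. By Lemma B.5, the block of level $l+1$ has independent columns, contradicting (7).

This proves the claim. By (8), the left kernel of $J_r$ has dimension $f(l)$. For every $k$, that kernel contains the left kernel of $J_r(-1,k]$, which has dimension at least $f(k)$. Hence $l$ maximizes $f$.

For $b>l$, the matrix $J_r(l,b]$ has independent rows and dependent columns, so $f(b)<f(l)$. Thus $l$ is the largest maximizer of $f$, and $\operatorname{rank}J_r=N_d-f(l)$. ∎
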